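# A Short Proof of the Closed-Form Solution for Constrained Energy-Optimal Control of Connected and Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected and automated vehicle (CAV) approaching an intersection must cover a given distance in a given time, within limits on its speed and acceleration. Mahbub and Malikopoulos used Hamiltonian analysis to determine which limits become active and to obtain the minimum-energy control in closed form. In this paper, we give an elementary proof in their setting: a double integrator with fixed horizon, free terminal speed, and initial speed strictly between the limits. Optimality and uniqueness follow from one integration by parts, and all constrained cases arise from one family of controls with a single parameter. Each constraint has one explicit threshold that is necessary and sufficient for its activation. We also recover the original activation tests, two of which require a correction when the vehicle decelerates.

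## 1 Introduction

### 1.1 Motivation

In decentralized coordination of CAVs, an upper-level problem assigns each vehicle a time of arrival at a conflict area. A low-level problem then selects the acceleration that meets this time with least energy; see Malikopoulos et al. (2018). The low-level problem is solved on board, so it is useful to have a solution that is both explicit and easy to verify.

### 1.2 Literature Review

The usual approach joins constrained and unconstrained arcs by means of necessary conditions; see Bryson et al. (1963). Meng and Cassandras (2018) showed by direct adjoining that the optimal acceleration is constant, then affine, then zero. They also gave the feasibility condition, and selected the solution by comparing the costs of several cases. Mahbub and Malikopoulos (2021), hereafter MM, provided a priori tests for the active constraints and explicit junction points.

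The closest work is that of Tzortzoglou et al. (2026). They simplified the junction points, found their symmetric form when both constraints are active, and treated the degenerate profiles. They also proved that both constraints are active if the unconstrained solution violates both.

Our optimality argument is of a classical type. Expanding the square and integrating by parts is the standard proof of the minimum property of cubic splines; see Holladay (1957). Its one-sided form is the variational inequality of an obstacle problem; see Kinderlehrer and Stampacchia (1980). Truncated piecewise linear minimizers are also familiar in constrained interpolation; see Micchelli et al. (1985).

### 1.3 Objectives and Contributions of the Paper

The main result of MM is the non-recursive solution of the low-level problem. It consists of the exclusion and activation conditions in their Theorems 1–5 and the closed forms in their Cases 1–6. Our objective is to prove this result from first principles.

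The contributions are (1) a short proof of the complete solution, including existence, uniqueness, and global optimality (Theorem 1), and (2) a derivation of the original tests in necessary and sufficient form (Corollaries 1 and 2). Theorems 3(ii) and 4(ii) of MM omit an upper bound, without which they do not guarantee activation. We prove the corrected statements and give counterexamples to the uncorrected ones (Remark 2).

### 1.4 Comparison With Related Work

The proof is simpler than the earlier ones in three ways. First, it uses no minimum principle, costates, or jump conditions. Second, it takes nothing about the order of the arcs as given, whereas Tzortzoglou et al. (2026) import the arc sequences and the activation tests from the Hamiltonian analyses. Third, it does not set up a separate boundary value problem for each sequence of arcs. We fix the length of the affine arc and center the arc as close as possible to the time at which full acceleration would reach the speed limit. This one rule produces every constrained case, and we have not seen it in the works above.

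### 1.5 Organization of the Paper

Section 2 states the problem, and Section 3 contains three lemmas. Section 4 gives the solution and recovers the earlier tests. Section 5 evaluates two examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Modeling Framework

We consider one CAV, which enters a control zone of length $L>0$ at time $0$ and must leave it at a given time $T>0$. Its position, speed, and acceleration satisfy

$$\dot p=v,\qquad \dot v=u,\qquad p(0)=0,\quad v(0)=v_0,\quad p(T)=L, \tag{1}$$

$$u_{\min}\le u(t)\le u_{\max},\qquad v_{\min}\le v(t)\le v_{\max}. \tag{2}$$

Controls are square-integrable functions, identified when they agree almost everywhere.

**Assumption 1.** The limits satisfy $u_{\min}<0<u_{\max}$ and $0\le v_{\min}<v_0<v_{\max}$.

This is the setting of MM, and we assume it throughout. As in their low-level problem, collision avoidance is not among the constraints.

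### 2.2 Low-level Optimal Control Problem

The problem is to minimize $\frac12\int_0^Tu^2\,dt$ subject to (1) and (2). To treat acceleration and deceleration together, let

$$(s,\bar u,\bar v)=\begin{cases}(1,\ u_{\max},\ v_{\max}),& L\ge v_0T,\\ (-1,\ u_{\min},\ v_{\min}),& L<v_0T.\end{cases}$$

We call $\bar u$ the *control limit*, $\bar v$ the *speed limit*, and the other two bounds in (2) the *opposite limits*. Define

$$a=su,\quad w=s(v-v_0),\quad A=s\bar u,\quad V=s(\bar v-v_0),\quad D=|L-v_0T|,\quad \theta=V/A.$$

Then $A,V,\theta>0$, and the problem becomes

$$\min\ J(a)=\frac12\int_0^Ta^2\,dt\quad\text{subject to}\quad \dot w=a,\quad w(0)=0,\quad \int_0^Tw\,dt=D,\quad a\le A,\quad w\le V, \tag{3}$$

together with the opposite limits. These are strictly negative lower bounds on $a$ and $w$, so every control $a\ge0$ satisfies them strictly. A limit is *active* if it is attained at some time in $[0,T]$.

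## 3 Analysis of the Constrained Optimal Control Problem

### 3.1 Condition of Feasibility

Let $\varphi(t)=\min\{At,V\}$ and

$$D_{\max}=\int_0^T\varphi\,dt=\begin{cases}V(T-\theta/2),&\theta\le T,\\ AT^2/2,&\theta\ge T.\end{cases}$$

**Lemma 1.** *If (3) is feasible, then $D\le D_{\max}$. If $D=D_{\max}$, then $w=\varphi$ is the only feasible trajectory.*

**PROOF.** Every feasible $w$ is continuous and satisfies $w\le\varphi$, and $\varphi$ itself respects all the limits. Integrating $w\le\varphi$ gives both claims. ∎

### 3.2 Condition of Optimality

Let $b\ge0$ and $0\le\tau_c\le\tau_s\le T$. The *ramp* with height $b$ and junction points $\tau_c,\tau_s$ is the control

$$a(t)=\begin{cases}b,&0\le t\le\tau_c,\\ b\,\dfrac{\tau_s-t}{\tau_s-\tau_c},&\tau_c<t\le\tau_s,\\ 0,&\tau_s<t\le T.\end{cases} \tag{4}$$

Its *length* is $h=\tau_s-\tau_c$, and its *midpoint* is $m=(\tau_c+\tau_s)/2$.

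A ramp is the average of the steps $b\mathbf 1_{[0,r]}$ with $r$ uniform on $[\tau_c,\tau_s]$. Such a step gives $w(T)=br$ and $\int_0^Tw\,dt=b(Tr-r^2/2)$. The means of $r$ and $r^2$ are $m$ and $m^2+h^2/12$, so the ramp gives

$$\max w=w(T)=bm,\qquad \int_0^Tw\,dt=b\Big(Tm-\frac{m^2}{2}-\frac{h^2}{24}\Big). \tag{5}$$

**Lemma 2.** *Let $a^*$ be a ramp with $h>0$ whose trajectory $w^*$ satisfies $\int_0^Tw^*dt=D$. Suppose that*

$$b\le A,\ \text{with equality if }\tau_c>0;\qquad bm\le V,\ \text{with equality if }\tau_s<T. \tag{6}$$

*Then $a^*$ is the unique solution of (3).*

**PROOF.** By (5) and (6), $a^*$ is feasible. Let $a$ be any feasible control, with trajectory $w$, and let $I=[\tau_c,\tau_s]$. By (6), $w^*(t)=At$ before $I$ and $w^*(t)=V$ after $I$. Hence $w^*\ge w$ outside $I$.

We integrate by parts, using $a^*(T)=0$ and $w(0)=w^*(0)$, and then use $\int_0^T(w-w^*)\,dt=0$:

$$\int_0^Ta^*(a-a^*)\,dt=\frac bh\int_I(w-w^*)\,dt=\frac bh\int_{[0,T]\setminus I}(w^*-w)\,dt\ \ge\ 0.$$

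Therefore $J(a)\ge J(a^*)+\frac12\int_0^T(a-a^*)^2dt$, and the result follows. ∎

### 3.3 Conditions of Constraint Activation

It remains to find a ramp that satisfies (6) and covers the required distance. For $h\in[0,T]$, let $R_h$ be the ramp of length $h$ with

$$m=\text{the point of }[h/2,\ T-h/2]\text{ nearest to }\theta,\qquad b=\min\{A,\ V/m\}. \tag{7}$$

Note that $m>0$. Let $F(h)$ be the value of $\int_0^Tw\,dt$ under $R_h$.

**Lemma 3.** *(i) The ramp $R_h$ satisfies (6). It has $b=A$ if and only if $h\le2\theta$, and $bm=V$ if and only if $h\le2(T-\theta)$.*

*(ii) The function $F$ is continuous and strictly decreasing, with $F(0)=D_{\max}$ and*

$$F(h)=\begin{cases}V(T-h/3),&h\ge2\theta,\\ A(T^2/2-h^2/6),&h\ge2(T-\theta),\\ D_{\max}-Ah^2/24,&h\le2\min\{\theta,T-\theta\}.\end{cases} \tag{8}$$

**PROOF.** (i) By (7), we have $b\le A$, $bm\le V$, and

$$b=A\iff m\le\theta\iff h/2\le\theta,\qquad bm=V\iff m\ge\theta\iff T-h/2\ge\theta.$$

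Thus $b<A$ forces $m=h/2$, that is, $\tau_c=0$. Likewise, $bm<V$ forces $m=T-h/2$, that is, $\tau_s=T$. This proves (6).

(ii) On the three ranges in (8), the pair $(m,b)$ equals $(h/2,\,2V/h)$, $(T-h/2,\,A)$, and $(\theta,A)$, respectively. Substitution in (5) gives (8). The ranges are closed intervals, possibly empty, that cover $[0,T]$, and $F$ is continuous and strictly decreasing on each. Finally, $R_0$ generates $w=\varphi$, so $F(0)=D_{\max}$. ∎

## 4 Analytical Solution of the Constrained Optimal Control Problem

### 4.1 Closed-Form Solution

Define two thresholds by

$$D_u=\begin{cases}V(T-2\theta/3),&\theta\le T/2,\\ AT^2/3,&\theta>T/2,\end{cases}\qquad D_v=\begin{cases}2VT/3,&\theta\le T/2,\\ A\big(T^2/2-2(T-\theta)^2/3\big),&T/2<\theta\le T,\\ +\infty,&\theta>T.\end{cases}$$

**Theorem 1.** *Under Assumption 1, the low-level problem is feasible if and only if $D\le D_{\max}$. In that event it has a unique solution $u^*=sa^*$, and the following hold.*

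*(i) The opposite limits are never active.*

*(ii) The control limit is active if and only if $D\ge D_u$. The speed limit is active if and only if $D\ge D_v$.*

*(iii) The control $a^*$ is the ramp (4) with the following parameters.*

| Case | Active limits | $b$ | $\tau_c$ | $\tau_s$ |
|---|---|---|---|---|
| 0 | none | $3D/T^2$ | $0$ | $T$ |
| 1 | speed only | $2V/\tau_s$ | $0$ | $3(T-D/V)$ |
| 2 | control only | $A$ | $T-\sqrt{3T^2-6D/A}$ | $T$ |
| 3 | both | $A$ | $\theta-\sqrt{6(D_{\max}-D)/A}$ | $\theta+\sqrt{6(D_{\max}-D)/A}$ |

**PROOF.** By Lemma 1, we may assume $D\le D_{\max}$. From (8), $D_u=F(\min\{T,2\theta\})$, and $D_v=F(\min\{T,2(T-\theta)\})$ when $\theta\le T$. In particular, both thresholds are at least $F(T)$.

If $D<F(T)$, multiply $R_T$ by $D/F(T)$. By (5), the result is the ramp of Case 0. It attains neither limit, and it is the unique solution by Lemma 2.

If $F(T)\le D\le D_{\max}$, Lemma 3(ii) gives a unique $h$ with $F(h)=D$. Then $R_h$ is the unique solution, by Lemma 2 if $h>0$ and by Lemma 1 if $h=0$. Since $F$ is strictly decreasing, the two conditions on $h$ in Lemma 3(i) are equivalent to $D\ge D_u$ and $D\ge D_v$. At least one of them holds, by (7). Cases 1, 2, and 3 fall in the first, second, and third range of (8), respectively. Solving $F(h)=D$ in that range, with $\tau_c=m-h/2$ and $\tau_s=m+h/2$, gives the table.

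Statement (i) holds because $a^*\ge0$. ∎

**Remark 1.** Cases 1–3 are Cases 1–3 of MM when $s=1$, and their Cases 4–6 when $s=-1$. The junction points in Case 3 agree with Lemma 8 of Tzortzoglou et al. (2026), whose bang and bang–coast profiles correspond to $h=0$.

### 4.2 Interdependence of Constraint Activation Cases

Theorem 1 solves the problem without intermediate trajectories. The tests of MM are phrased in terms of such trajectories, and we now recover them.

The proof of Lemma 2 uses $a\le A$ only if $\tau_c>0$, uses $w\le V$ only if $\tau_s<T$, and never uses the opposite limits. Hence the table also solves three relaxed problems:

- Case 0 is the *unconstrained solution*, for every $D$.
- Case 1 is the *speed-constrained solution* (no control limit), for $2VT/3\le D<VT$.
- Case 2 is the *control-constrained solution* (no speed limit), for $AT^2/3\le D\le AT^2/2$. At the right endpoint, $a\equiv A$ is the only feasible control.

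We say that a relaxed solution *reaches* a limit if it attains or exceeds it. For $\ell>0$, define a quadratic and its roots by

$$q_\ell(t)=\bar ut^2+3v_0t-3\ell,\qquad r_\pm(\ell)=\frac{-3v_0\pm\sqrt{9v_0^2+12\bar u\ell}}{2\bar u}.$$

For $t>0$, the inequality $s\,q_\ell(t)\le0$ is equivalent to

$$\begin{cases}t\le r_+(\ell),&s=1,\\ \text{the roots are real and }r_+(\ell)\le t\le r_-(\ell),&s=-1.\end{cases} \tag{9}$$

**Corollary 1** (Theorems 1–3 of MM, with 3(ii) corrected). *The unconstrained solution never reaches the opposite limits. It reaches $\bar v$ if and only if $sT\le 3sL/(v_0+2\bar v)$. It reaches $\bar u$ if and only if (9) holds with $(t,\ell)=(T,L)$.*

**PROOF.** In Case 0, we have $a\ge0$, $\max w=3D/(2T)$, and $\max a=3D/T^2$. The claims follow from $3D-2VT=s\big(3L-(v_0+2\bar v)T\big)$ and $AT^2-3D=s\,q_L(T)$. ∎

**Corollary 2** (Theorems 4 and 5 of MM, with 4(ii) corrected). *In the ranges of $D$ listed above, the following hold.*

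*(i) The speed-constrained solution reaches $\bar u$ if and only if (9) holds with $(t,\ell)=(\tau_s,p(\tau_s))$, evaluated along that solution.*

*(ii) The control-constrained solution reaches $\bar v$ if and only if $T\ge\tau_c+2\big(\bar v-v(\tau_c)\big)/\bar u$, evaluated along that solution.*

**PROOF.** In Case 1, $\int_0^{\tau_s}w\,dt=b\tau_s^2/3$, so $s\,q_{p(\tau_s)}(\tau_s)=(A-b)\tau_s^2$. In Case 2, $\max w=w(\tau_c)+A(T-\tau_c)/2$. ∎

The last corollary shows that applying these tests in sequence identifies the optimal case. Its first claim contains Theorem 1 of Tzortzoglou et al. (2026).

**Corollary 3.** *Suppose that $D\le D_{\max}$ and that the unconstrained solution reaches one of $\bar u,\bar v$. Then that limit is active under $u^*$. The other is active under $u^*$ if and only if it is reached by the solution constrained by the first limit alone.*

**PROOF.** The difference $AT^2/3-D_u$ equals $A(T-\theta)(T-2\theta)/3\ge0$ for $\theta\le T/2$, and is zero otherwise. The difference $2VT/3-D_v$ is zero for $\theta\le T/2$, and equals $A(T-2\theta)^2/6$ for $T/2<\theta\le T$. For $\theta>T$, the unconstrained solution cannot reach $\bar v$, since $D\le AT^2/2<2VT/3$. Theorem 1(ii) now gives the first claim.

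The singly constrained solution is defined because $D_{\max}<VT$ and $D_{\max}\le AT^2/2$. If it does not reach the other limit, it is feasible for (3) and therefore equals $a^*$. Conversely, if the other limit is inactive under $u^*$, the first claim and Theorem 1(iii) show that $a^*$ is the singly constrained solution. ∎

**Remark 2.** For $s=-1$, MM state only the condition $t\ge r_+(\ell)$. The upper bound in (9) cannot be dropped. Take $v_0=10$, $v_{\min}=0$, $u_{\min}=-1$, and $L=72$, so that $r_+(72)=12$ and $r_-(72)=18$.

- For $T=20\ge12$, the unconstrained solution is optimal and has $\min u=-0.96>u_{\min}$. This contradicts their Theorem 3(ii).
- For $T=30$, the speed-constrained solution is optimal, with $\tau_s=21.6\ge12$ and $p(\tau_s)=72$, but $\min u=-25/27>u_{\min}$. Thus the condition in their Theorem 4(ii) does not imply activation.

## 5 Numerical Results

We evaluate Theorem 1 on the two scenarios simulated by MM. Both have $T=10$ s, $L=200$ m, and $v_0=14.3$ m/s, so that $s=1$ and $D=57$ m. All entries are in SI units.

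| $v_{\max}$ | $u_{\max}$ | $D_u$ | $D_v$ | $D_{\max}$ | $\tau_c$ | $\tau_s$ |
|---|---|---|---|---|---|---|
| 22 | 1.80 | 55.04 | 51.33 | 60.53 | 0.85 | 7.71 |
| 23 | 1.35 | 45.00 | 56.12 | 58.97 | 3.49 | 9.40 |

In each scenario, $D$ exceeds both thresholds and is less than $D_{\max}$, so Case 3 applies. MM reach the same conclusion through their sequence of tests.

## 6 Concluding Remarks

In this paper, we derived the closed-form solution of the speed- and acceleration-constrained minimum-energy problem by elementary means. Outside its affine arc, the optimal trajectory $w^*$ lies above every feasible trajectory, and one integration by parts turns this fact into optimality. Varying the length of that arc then yields all constrained cases and their thresholds. The proof relies on the free terminal speed and on constant limits. Prescribed terminal speeds and rear-end safety constraints are outside its scope, as they are outside that of the original result.
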